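# The Exact Exponent of DPLL on Random $k$-SAT via Markov Random Fields over Partial Assignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DPLL backtracking procedure needs exponential time to refute a random $k$-SAT formula. We determine the exponent on a typical formula, for unit propagation with uniformly random branching. The result holds for every $k\ge3$ and every clause density $\alpha\ge\max(\alpha_0,2^{k-1})$, where $\alpha_0$ is an absolute constant. For large $k$ this includes the whole unsatisfiable phase. The exponent comes from the Markov random fields (MRFs) that Maneva, Mossel and Wainwright introduced to explain survey propagation. We show that their parameter $\rho$ indexes the levels of the search tree, and that the exponent is their Bethe free energy, maximized over $\rho$. The relevant fixed point of belief propagation lies outside the subspace on which it reduces to survey propagation. In particular, for $k=3$ and large $\alpha$, the running time is $\exp\{(\frac23(\ln 2)^2+o_\alpha(1))\,n/\alpha\}$ with high probability.

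## 1 Introduction

Backtracking search with unit propagation, known as DPLL, is the basic complete algorithm for satisfiability. Random $k$-SAT, with $\alpha n$ random clauses on $n$ variables, became a standard benchmark largely because of how DPLL behaves on it [14]. In the unsatisfiable phase the running time is exponential in $n$ [7], at a rate that decreases with $\alpha$.

Finding this rate is difficult because all branches of the search tree read the same formula. The *expected* size of the tree can be computed one branch at a time [13, 15], but an expectation may be dominated by rare formulas. Monasson [15] described the expected *logarithm* of the size as a "distant goal", likely to require an understanding of correlations of the kind found in replica theory.

### 1.1 Our contributions

We compute this quantity. Let $S$ be the size of the search tree. For $k\ge 3$ and $\alpha\ge\max(\alpha_0,2^{k-1})$, Theorem 2 states that
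$$\frac1n\ln S\longrightarrow\omega(k,\alpha)=\max_\rho\mathcal B(\rho)$$
in probability and in mean. Here $\mathcal B(\rho)$ is the Bethe free energy of the MRF over partial assignments from [12], at a fixed point that we identify, and $\rho$ ranges over an explicit interval. The theorem also gives the asymptotics
$$\omega(k,\alpha)\sim\frac{k-2}{k-1}\Big(\frac{2^k\ln2}{k(k-1)\alpha}\Big)^{1/(k-2)}\ln 2\qquad(k\text{ fixed},\ \alpha\to\infty),$$
$$\omega(k,\alpha)=\Big(1-\frac{\ln k+\ln\ln k+O(1)}{k}\Big)\ln2\qquad(\alpha=c2^k,\ c\ge\tfrac12\text{ fixed},\ k\to\infty).$$

The starting point is a combinatorial reading of the weights in [12]. On a formula without cycles, they are exactly the weights with which partial assignments occur at level $1-\rho$ of the DPLL tree. This also gives an operational meaning to the $\mathrm{SP}(\rho)$ messages for $\rho<1$.

We have not computed $\alpha_0$, and the theorem does not reach the satisfiability threshold for small $k$. On satisfiable formulas it describes the complete tree, rather than the time to the first solution.

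### 1.2 Organization

- Section 2 defines the model, the algorithm and the parameters.
- Section 3 relates search trees to the MRFs and states the main theorem.
- Section 4 constructs the fixed point of belief propagation (BP).
- Section 5 computes the free energy of a diluted MRF on a random formula.
- Section 6 returns to the search tree and proves the theorem.
- Section 7 lists open questions. The appendices prove four technical lemmas.

### 1.3 Previous work on DPLL and belief propagation

Chvátal and Szemerédi [7] proved exponential lower bounds for resolution, and hence for DPLL. Beame, Karp, Pitassi and Saks [5] found the order $\alpha^{-1/(k-2)}$ of the exponent for ordered branching. Achlioptas, Beame and Molloy [1] obtained exponential lower bounds below the predicted satisfiability threshold.

The branching rule studied here is the unit clause rule of Chao and Franco [6]. Cocco and Monasson [8] analyzed the growth of DPLL trees heuristically. The closest results to ours are those of Méjean, Morel and Reynaud [13] for $k=3$ and of Monasson [15] for general $k$. They show that the expected size of the tree has exponent
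$$\max_{\tau\in[0,1]}\Big[\tau\ln2+\alpha\ln\big(1-2^{-k}(k\tau^{k-1}-(k-1)\tau^k)\big)\Big].$$
This is an upper bound on the typical exponent, and the first asymptotic formula above appears in [15] for the expectation. To our knowledge, neither a matching lower bound nor the existence of a typical exponent was known at any density in the unsatisfiable phase.

The MRFs and their BP equations are due to Maneva, Mossel and Wainwright [12]. Our proof combines rough moment bounds with a contracting cavity step, a strategy used by Talagrand for the $p$-spin model [17]. Coja-Oghlan, Müller and Ravelomanana [10] used moment bounds and contraction for ordinary $k$-SAT, assuming replica symmetry. We also use the pinning lemma [16, 9] and the Aizenman–Sims–Starr scheme [3].

## 2 Background and problem set-up

### 2.1 Formulas and partial assignments

Let $\Phi_{\rm fix}$ consist of $\lfloor\alpha n\rfloor$ independent uniform clauses, each an ordered list of $k$ literals on distinct variables. We mostly use the Poisson formula $\Phi$, in which each such list occurs independently $\mathrm{Po}(\alpha n(2n)^{-k})$ times. "With high probability" (whp) and $o(1)$ refer to $n\to\infty$.

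For $y\in\{0,1,*\}^n$, let $|y|$ be the number of assigned variables. A clause is *critical* for a variable $i$ if its literal on $i$ is true and its other literals are false. Following [12], $y$ is *valid* if every clause with at least $k-1$ false literals is critical. An assigned variable is *constrained* if some clause is critical for it, and *unconstrained* otherwise.

Let $n_o(y)$ and $n_*(y)$ count the unconstrained variables and the stars. Put $\theta=1-\rho$. The MRF with parameter $\rho$ has weights and partition function
$$W(y)=\theta^{n_o(y)}\rho^{n_*(y)}\,\mathbb 1\{y\text{ valid}\},\qquad Z_\rho=\sum_yW(y).$$

Call $x$ *consistent* if it has a valid extension. Unit propagation started inside a valid assignment never leaves it. Hence $x$ is consistent exactly when unit propagation from $x$ meets no contradiction. In that case propagation ends at the least valid extension, the *closure* $\mathrm{cl}(x)$.

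### 2.2 The DPLL search tree

The root is the all-$*$ assignment $\emptyset$. At a node $z$ that has a star, the algorithm picks an unassigned variable uniformly, using fresh randomness. It tries both values, and each consistent extension contributes its closure as a child.

Let $S(z)$ be the number of nodes in the tree grown from $z$. Let $M(z)$ be its expectation over the algorithm's choices, and put $S=S(\emptyset)$. On an unsatisfiable formula the running time is $S$, up to a polynomial factor.

### 2.3 Parameters and conventions

Throughout, $k\ge3$ and $\alpha\ge\max(\alpha_0,2^{k-1})$. The letters $c,C$ denote positive absolute constants, and $A\lesssim B$ means $A\le k^CB$. The symbol $o_\alpha(1)$ tends to zero as $\alpha\to\infty$, uniformly in $k$. Since $k\le1+\log_2\alpha$, we have $k^C\alpha^{-c}=o_\alpha(1)$.

Put $d=k\alpha/2$ and
$$\Omega(\tau)=\tau\ln2-\alpha2^{-k}\big(k\tau^{k-1}-(k-1)\tau^k\big).$$
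Let $t$ be the smaller root in $(0,1)$ of $\Omega'$, so that
$$\alpha2^{-k}k(k-1)t^{k-2}(1-t)=\ln2.\tag{1}$$
Define
$$\lambda=d(t/2)^{k-1}=\frac{t\ln2}{(k-1)(1-t)},\qquad\rho_*=(1-t)e^\lambda,\qquad I=\{\rho:|\rho-\rho_*|\le t\alpha^{-1/5}\},$$
$$\kappa=\alpha^{-1/6},\qquad\delta_0=\alpha^{-10},\qquad\varepsilon_0=t^{3/2}\alpha^{-0.47},\qquad q=1000.$$

Equation (1) says that $(k-1)(1-t)t^{k-2}=\epsilon$, where $\epsilon=2^k\ln2/(k\alpha)=o_\alpha(1)$. As a function of $t$, the left side peaks where $(k-1)(1-t)=1$, with value at least $1/e$. So $t$ exists and $t^{k-2}\le\epsilon$. From $1-t\ge t\ln(1/t)$ we get $(k-1)(1-t)\ge t\ln(1/\epsilon)$. Consequently, for $\rho\in I$,
$$\begin{gathered}\lambda=o_\alpha(1),\qquad(k-1)(1-t)\ge1.99,\qquad\lambda\le0.35t,\\ 1\lesssim\alpha(t/2)^{k-2}\le1,\qquad\rho\ge1/k,\qquad0.64t\le\theta\le1.01t.\end{gathered}\tag{2}$$
We use (2) without further comment.

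## 3 Search trees and Markov random fields

### 3.1 Partial assignments as nodes

For valid $z$, let
$$U_\rho(z)=\sum_x\theta^{|x|}\rho^{\,n_*(z)-|x|},$$
where $x$ ranges over partial assignments to the stars of $z$ with $z\cup x$ consistent.

**Lemma 1.** *For every formula and every valid $z$:*

*(a)* $\max_\rho U_\rho(z)\le M(z)\le(n+1)\int_0^1U_\rho(z)\,d\rho$.

*(b)* $\mathbb E\,S(z)^2\le4(n+1)^2M(z)^2$, *the expectation being over the algorithm.*

*(c)* $U_\rho(\emptyset)\le Z_\rho$, *with equality if the factor graph is a forest.*

*Proof.* (a) Order the stars of $z$ at random, and let every branch use the first unassigned variable in this order. Each branch keeps its law, so $M(z)$ is unchanged.

Let $\mathcal N_j$ count the assignments $x$ to the first $j$ variables with $z\cup x$ consistent. For each $j$, the map $x\mapsto\mathrm{cl}(z\cup x)$ injects these assignments into the nodes. Every node arises for some $j$. Thus $\max_j\mathcal N_j\le S(z)\le\sum_j\mathcal N_j$. Now
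$$U_\rho(z)=\sum_j\mathbb P\big(\mathrm{Bin}(n_*(z),\theta)=j\big)\,\mathbb E\mathcal N_j,$$
and each binomial probability integrates to $1/(n_*(z)+1)$.

(b) Let $z'$ be a valid extension of $z$, and use the induced order on its stars. A consistent assignment to an initial segment of these stars can be completed by values of $z'$ to one counted by some $\mathcal N_j$. Hence $S(z')\le\sum_j\mathcal N_j$, and $M(z')\le(n+1)M(z)$.

Return to independent choices. If the subtrees below a node $u$ have sizes $S_0$ and $S_1$, then
$$S(u)^2\le2S(u)+2S_0S_1+S_0^2+S_1^2.$$
Given the branching variable, $S_0$ and $S_1$ are independent and $\mathbb ES_1\le(n+1)M(z)$. Iterating gives $\mathbb ES(z)^2\le4(n+1)M(z)\,\mathbb E\sum_uS(u)$. Finally, $\sum_uS(u)\le(n+1)S(z)$.

(c) If $\mathrm{cl}(x)=y$, then $x$ is a restriction of $y$ that keeps every unconstrained variable. All such restrictions together have weight $\theta^{n_o}\rho^{n_*}(\theta+\rho)^{|y|-n_o}=W(y)$. If one of them fails to derive $y$, then every underived variable has a critical clause containing another underived variable. This produces a cycle. ∎

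The resummation in (c) is the one behind the weight-preserving identity of [12].

### 3.2 Belief propagation

We also need a diluted model. Obtain $\Phi'$ from $\Phi$ by deleting each clause independently with probability $\delta\in[0,\delta_0]$, and put $Z_{\rho,\delta}=\mathbb E_{\Phi'}Z_\rho(\Phi')$. The associated Gibbs measure on pairs $(\Phi',y)$ has expectation $\langle\cdot\rangle$.

For a literal $\ell$, define
$$f_\ell=\mathbb 1\{\ell\text{ false}\},\qquad g_\ell=\mathbb 1\{\ell=*\}-\frac\rho\theta\,\mathbb 1\{\ell\text{ true, its variable unconstrained}\}.$$
A *message* is a pair $m=(f,g)$ with $0\le f\le1$ and $-1/\theta\le g\le1-f$. Every average of $(f_\ell,g_\ell)$ is a message. For a list of messages, put
$$\eta=(1-\delta)\prod_if_i,\qquad\xi=(1-\delta)\Big(\prod_if_i+\sum_ig_i\prod_{l\ne i}f_l\Big).$$
The last bracket is at most the probability that independent $\mathrm{Bernoulli}(f_i)$ trials have at most one failure. In particular,
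$$1-\xi\ge\max\{\delta,\ (1-f_1)(1-f_2)\}.\tag{3}$$

**Adding a clause** multiplies the weight of a configuration by $\psi=1-\xi$, evaluated on its $k$ literals. Indeed, a clause that is present kills the configurations it invalidates. It multiplies the weight by $1/\theta=1+\rho/\theta$ if it constrains a previously unconstrained variable.

**Adding a variable** with literal $\ell$ brings clauses containing $\ell$ (sign $+$) or $\bar\ell$ (sign $-$). Suppose their other variables are distinct. Evaluate $\eta_a,\xi_a$ on the other $k-1$ literals of each clause $a$, and put
$$P_\pm=\prod_{a\text{ of sign }\pm}(1-\eta_a),\qquad Q_\pm=\prod_{a\text{ of sign }\pm}(1-\xi_a).$$
The weight is multiplied by
$$N=\rho P_+P_-+Q_-(1-\rho P_+)+Q_+(1-\rho P_-).$$
The three terms correspond to $\ell$ being $*$, true and false. The unconstrained part of the second term is $\theta P_+Q_-$. So the new message is
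$$f=\frac{Q_+(1-\rho P_-)}N,\qquad g=\frac{\rho P_+(P_--Q_-)}N.\tag{4}$$

For $\delta=0$ these are the BP equations of [12], in the coordinates $f=R^u/(R^u+R^*)$ and $g=(R^*-R^s)/(R^u+R^*)$. The subspace $g=0$ is invariant, and there (4) is the $\mathrm{SP}(\rho)$ update. By Lemma 1(c), on a forest $\mathrm{SP}(\rho)$ computes the probability that a literal is false in $\mathrm{cl}(x)$, where $x$ is drawn with the weights of $U_\rho$.

### 3.3 The running time as a Bethe free energy

Write $\hat m=(2f/t,\,2g/(1-t))$ and $\mathbf 1=(1,1)$. Let $\mathcal P$ be the set of laws on $\{f,g\ge0,\ f+g\le1\}$ that satisfy
$$\|\hat m-\mathbf 1\|_q\le\kappa,\qquad\|1/(1-f)\|_q\le4k.$$
A law $\pi$ is a *fixed point* if (4) has law $\pi$ when there are independent $\mathrm{Po}(d)$ numbers of clauses of each sign and the inputs are i.i.d. with law $\pi$. Proposition 5 shows that $\mathcal P$ contains exactly one fixed point $\pi_{\rho,\delta}$ for each $\rho\in I$ and $\delta\le\delta_0$. With inputs drawn from it, define
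$$\mathcal B(\rho,\delta)=\mathbb E\ln N-(k-1)\alpha\,\mathbb E\ln\psi,\qquad\mathcal B(\rho)=\mathcal B(\rho,0).$$

**Theorem 2.** *There is an absolute constant $\alpha_0$ such that the following holds for all $k\ge3$ and $\alpha\ge\max(\alpha_0,2^{k-1})$. On $\Phi_{\rm fix}$,*
$$\frac1n\ln S\longrightarrow\omega(k,\alpha):=\max_{\rho\in I}\mathcal B(\rho)$$
*in probability and in mean. Moreover,*
$$\Omega(t)-2t^{3/2}\alpha^{-0.47}\le\omega(k,\alpha)\le\Omega(t).\tag{5}$$

**Remarks.**

1. Random formulas are whp satisfiable below density $2^k\ln2-O(k)$ [2]. So for large $k$ the theorem covers the entire unsatisfiable phase.
2. We have $\Omega(t)=t\ln2-\lambda(1-t+t/k)\ge0.34t$, so the relative error in (5) is $O(\alpha^{-0.47})$. The asymptotics in Section 1.1 follow by solving (1).
3. The fixed point has $g\approx(1-t)/2$, so it is not a fixed point of $\mathrm{SP}(\rho)$.

## 4 The fixed point

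In this section $\rho\in I$ and $\delta\in[0,\delta_0]$. We show that the update is close to a linear map of the *mean* input. This map need not be a contraction, but it has no eigenvalue near $1$.

### 4.1 Linearization

Put $V_\pm=((1-P_\pm)/t,\,Q_\pm)$, $V=(V_+,V_-)$ and $P=P_+P_-$. Write the normalized output of (4) as $\Psi(V)=\Upsilon(V)/N(V)$. Both $\Upsilon$ and $N$ are affine in each of $V_+$ and $V_-$, with coefficients $\lesssim1$. Call $V$ *admissible* if $0<P_\pm\le1$ and $Q_\pm\ge0$. For admissible $V$,
$$N\ge\rho P,\qquad|\Psi|\lesssim1/t.\tag{6}$$

If the inputs are i.i.d. with $\mathbb E\hat m=w$, then $\mathbb EV$ is the point $\bar V(w)$ given by
$$P_\pm=e^{-(1-\delta)\lambda w_1^{k-1}},\qquad Q_\pm=P_\pm\,2^{-(1-\delta)w_2w_1^{k-2}}.$$
Put $V^*=\bar V(\mathbf 1)$, $L=\nabla\bar V(\mathbf 1)$ and $J=\nabla\Psi(V^*)L$. We have $N(V^*)=1+o_\alpha(1)$. The first two derivatives of $\bar V$ and $\Psi$ are therefore $\lesssim1$ in balls of radius $k^{-C}$ about $\mathbf 1$ and $V^*$ respectively.

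At $(\rho,\delta)=(\rho_*,0)$, the point $V^*$ has $\rho P_\pm=1-t$ and $Q_\pm=P_\pm/2$. Substitution gives $\Psi(V^*)=\mathbf 1$ and
$$J=\ln2\begin{pmatrix}1-(k-2)(1-t)&-(1-t)\\ (k-2)(1+t)-\frac t{1-t}&1+t\end{pmatrix}.$$
Hence
$$\det(\mathrm{Id}-J)=(1-\ln2)^2+\big((k-1)(1-t)-1\big)\ln2\ge(1-\ln2)^2.$$
The derivatives of $\Psi(V^*)$ and $J$ with respect to $\rho/t$ and $\delta$ are $\lesssim1$. So for all our $(\rho,\delta)$ and all $|w-\mathbf 1|\le\kappa$,
$$\|J\|+\|(\mathrm{Id}-J)^{-1}\|\lesssim1,\qquad\Psi(\bar V(w))=\mathbf 1+J(w-\mathbf 1)+O(k^C\alpha^{-1/5}).\tag{7}$$

Now let $V,V'$ be admissible with $Q'_\pm\le1$, and let $\Delta\in\mathbb R^2$ satisfy $|\Delta|\le1$. Define
$$X=\Psi(V)-\Psi(V'),\qquad H=\prod_\pm\frac{1+(1-P'_\pm)/t}{P'_\pm},\qquad(E_+,E_-)=V-V'-L\Delta,$$
$$\mathcal R=|V-V'|+|V_+-V'_+|\,|V_--V'_-|,$$
$$\mathcal E=|E_+|+|E_-|+|E_+||E_-|+|\Delta|\big(|\Delta|+|V'-V^*|\big).$$

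**Lemma 3.** *With $N=N(V)$:*

*(a)* $(1+N)|X|^2\lesssim H^6\mathcal R^2$.

*(b)* $(1+N)|X-J\Delta|^2\lesssim H^6\mathcal E^2$.

*(c) If $P<\frac34P'$, then $1/t\lesssim H^2\mathcal E$.*

**Lemma 4.** *Let $(p,m)$ be a random pair of messages, where $m$ has a law in $\mathcal P$. Take $\mathrm{Po}(d)$ clauses of each sign, with i.i.d. copies of $(p,m)$ as inputs. Compute $V$ from the $p$'s and $V'$ from the $m$'s.*

*(a)* $\|V'-\bar V(\mathbb E\hat m)\|_q\lesssim\alpha^{-1/2}$ *and* $\|1/P'\|_q=1+o_\alpha(1)$.

*(b) Suppose that*
$$|\mathbb E\hat p-\mathbf 1|\lesssim\kappa,\qquad(\mathbb E\hat p_1^2)^{k-1}\lesssim\alpha^{1/10},\qquad\mathbb E\hat p_2^2\lesssim\alpha^{1/10}.\tag{8}$$
*Put $\Delta=\mathbb E(\hat p-\hat m)$ and $D=\mathbb E|\hat p-\hat m|^2$. Then $\mathbb E[H^7\mathcal E^2]\lesssim\kappa^2D$.*

Both lemmas are proved in Appendix A.

### 4.2 Existence and uniqueness

**Proposition 5.** *The class $\mathcal P$ contains exactly one fixed point $\pi_{\rho,\delta}$. The function $\mathcal B$ is continuous on $I\times[0,\delta_0]$.*

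*Proof.* The class $\mathcal P$ is nonempty, convex and weakly compact. Take $\pi\in\mathcal P$ with normalized mean $w$, and let $\Psi$ be the normalized output. Since $Q_\pm\le P_\pm$, the output has $g\ge0$. Also $1-f\ge\rho P/3$, so Lemma 4(a) gives $\|1/(1-f)\|_q\le3.1k$. Apply Lemma 3(a) with $V'=\bar V(w)$. Together with Lemma 4(a), the independence of $V_+$ and $V_-$, and (7), it gives
$$\|\Psi-\mathbf 1-J(w-\mathbf 1)\|_q\lesssim\alpha^{-1/5}.$$

We now correct the mean. Put $e=\mathbb E\Psi-w$ and $b=((\mathrm{Id}-J)^{-1}-\mathrm{Id})e$. Then $b=-J(w-\mathbf 1)+O(k^C\alpha^{-1/5})$. Fix a continuous $\chi:\mathbb R^2\to[0,1]$ that equals $1$ within distance $1/4$ of $\mathbf 1$ and vanishes beyond distance $1/2$. Map $\pi$ to the law of $\Psi+\chi(\Psi)b$.

This variable is within $k^C\alpha^{-1/5}\le\kappa$ of $\mathbf 1$ in $L^q$. Every message that is moved still has $f,g\ge0$ and $f+g\le0.8$. So we have a continuous map of $\mathcal P$ to itself, which has a fixed point by the Schauder–Tychonoff theorem.

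At this point $e+\bar\chi b=0$, where $\bar\chi=\mathbb E\chi(\Psi)=1-O(k^C\kappa)$. Multiplying by $\mathrm{Id}-J$ gives $(\mathrm{Id}-(1-\bar\chi)J)e=0$. Hence $e=b=0$, and we have a fixed point of (4).

For uniqueness, couple two fixed points $p,m$ so as to minimize $D$. Condition (8) holds, so Lemmas 3(b) and 4(b) give $\mathbb E|X-J\Delta|^2\lesssim\kappa^2D$. Since $\mathbb EX=\Delta$, Jensen's inequality and (7) give $|\Delta|^2\lesssim\kappa^2D$. The outputs form another coupling of the same laws, so $D\le\mathbb E|X|^2\lesssim\kappa^2D$. Thus $D=0$.

Compactness and uniqueness make $\pi_{\rho,\delta}$ continuous in $(\rho,\delta)$. The logarithms in $\mathcal B$ are uniformly integrable by (3), (6) and Lemma 4(a). ∎

## 5 The free energy of random formulas

For $\rho\in I$ and $\delta>0$, adding a clause multiplies $Z_{\rho,\delta}$ by a factor in $[\delta,1/\theta]$. By Azuma's inequality and Poisson tail bounds, $n^{-1}\ln Z_{\rho,\delta}$ is concentrated about its mean, with exponentially small failure probability.

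### 5.1 Rough estimates

Put $\lambda_\tau=(1-\delta)d(\tau/2)^{k-1}$. With $\mathrm{KL}$ denoting the relative entropy of Bernoulli laws, define
$$\Lambda(\tau)=\tau\ln2-\lambda_\tau(1-\tau+\tau/k)-\mathrm{KL}\big(1-\tau\,\|\,\rho e^{-\lambda_\tau}\big),\qquad\Lambda^*(\rho,\delta)=\max_\tau\Lambda(\tau).$$

**Lemma 6.** *Assignments with $|y|=\tau n$ contribute at most $e^{n\Lambda(\tau)+o(n)}$ to $\mathbb EZ_{\rho,\delta}$, uniformly in $\tau$ and $\rho$. Equality holds if $\rho\in I$ and $|\tau/t-1|\le\kappa$. Moreover:*

*(a) For $\rho\in I$ and $|\tau/t-1|>\kappa$, we have $\Lambda^*-\Lambda(\tau)\gtrsim t\kappa^2$. For $\rho\in I$, we have $|\Lambda^*(\rho,\delta)-\Lambda^*(\rho,0)|\le\alpha^{-9}$.*

*(b) We have $\Lambda^*(\rho,0)\le\Omega(t)$, with equality at $\rho_*$. For $\rho\notin I$, we have $\Omega(t)-\Lambda^*(\rho,0)\gtrsim t\alpha^{-2/5}$.*

Fix $\rho\in I$, and consider the condition
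$$\liminf_n\ n^{-1}\,\mathbb E\ln Z_{\rho,\delta}\ge\Lambda^*(\rho,\delta)-2\varepsilon_0.\tag{9}$$
Call a pair $y,y'$ *regular* if the following two conditions hold:

- Each has $(1+O(\kappa))tn$ assigned variables and $(1+O(k^C\kappa))\theta e^{-\lambda}n$ unconstrained variables.
- The number $bn$ of variables given the same Boolean value by both satisfies $(2b/t^2)^{k-1}\le\alpha^{1/10}$.

**Lemma 7.** *(a) At $\delta=\delta_0$, condition (9) holds with $\varepsilon_0$ in place of $2\varepsilon_0$.*

*(b) If (9) holds at some $\delta\in(0,\delta_0]$, then whp two independent Gibbs samples are regular, except with exponentially small Gibbs probability.*

Both lemmas are proved in Appendix B.

### 5.2 The cavity step

The *spin* of a variable records its value and whether it is constrained. It takes five values. Its law is an affine function of the messages of the variable's two literals.

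**Proposition 8.** *Suppose that (9) holds at $\delta\in(0,\delta_0]$. Then:*

*(a) Any fixed number of uniformly chosen spins are asymptotically independent under the Gibbs measure, in expected total variation.*

*(b) The empirical law of the messages $\langle(f_\ell,g_\ell)\rangle$ converges weakly to $\pi=\pi_{\rho,\delta}$, in probability.*

*(c)* $n^{-1}\mathbb E\ln Z_{\rho,\delta}\to\mathcal B(\rho,\delta)$.

*Proof.* **Pinning.** Choose $K$ uniformly in $\{0,\dots,\lceil\ln n\rceil\}$. Let the *state* $\gamma$ list the spins at $K$ independent uniform variables. Let $h(K)$ be the mean entropy of one further random spin given $\gamma$. This is decreasing in $K$ and lies in $[0,\ln5]$.

Given $\gamma$, the joint law of $j$ further random spins has mean relative entropy $\sum_{l<j}(h(K)-h(K+l))$ with respect to the product of its marginals. The average of this sum over $K$ tends to zero. So random spins are asymptotically independent *given* $\gamma$. This is the pinning lemma [16, 9].

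Let $p_\ell$ be the conditional mean of $(f_\ell,g_\ell)$ given $\gamma$. There are only polynomially many states. Hence whp Lemma 7(b) also holds conditionally on each state, outside a set of states of mass $o(1)$. For the remaining states, $p_\ell$ at a uniform literal satisfies (8), for the following reasons:

- The averages of $f_\ell$ and $g_\ell$ over literals are $|y|/2n$ and $1-|y|/n-\rho n_o/(2\theta n)$.
- The average of $\hat p_{\ell,1}^2$ is the conditional mean of $2b/t^2$.
- We have $|g_\ell|\le1+f_{\bar\ell}/\theta$.

**Reference messages.** Give the literals independent marks $m^0_\ell$ with law $\pi$. Define $m^{r+1}_\ell$ by (4), using as inputs the messages $m^r$ of the formula from which the variable of $\ell$ and its clauses have been removed. The formula converges locally to a Poisson tree, and $\pi$ is a fixed point. So for fixed $r$ the empirical law of $m^r$ converges to $\pi$ in probability. Put
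$$D_r=\limsup_n\ \mathbb E\Big\langle\frac1{2n}\sum_\ell|\hat p_\ell-\hat m^r_\ell|^2\Big\rangle.$$
Messages are bounded, so $D_0<\infty$. We claim that $D_{r+1}\le D_r/2$.

**Adding a variable.** Up to $o(1)$ in total variation, the system on $n+1$ variables is obtained from the one on $n$ variables as follows. We keep the pinned variables, and add a variable with $\mathrm{Po}(d)$ clauses of each sign, whose other literals are independent and uniform.

Compute $V$ from the $p$'s of these literals and $V'$ from their $m^r$'s. Let $\Delta$ be the average of $\hat p_\ell$ over literals, minus $\mathbb E_\pi\hat m$.

When the new degree is bounded, the factor that multiplies each weight is bounded above and below, because $\delta>0$. Conditional independence therefore gives the following, up to errors that vanish in probability:

- The probability of the state $\gamma$ is multiplied by $N(V)/\langle N(V)\rangle$.
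- At the new literal, $\hat p-\hat m^{r+1}$ equals $X=\Psi(V)-\Psi(V')$.
- The vector $\Delta$ is unchanged, since empirical averages of spins have vanishing variance given $\gamma$.

The quantity $X-J\Delta$ is bounded. In estimating it we may thus discard the exceptional states at a cost of $o(1)$. At the same cost, we may perturb the reference message of a uniform literal, independently of $\gamma$, so that its law is exactly $\pi$.

Suppose the states with $P\ge\frac34P'$ have mass at least $1/2$. Then $\langle N\rangle\gtrsim1/H$ by (6), and we apply Lemma 3(b). Otherwise we use $|X-J\Delta|\lesssim1/t$ and Lemma 3(c). In both cases,
$$\frac{\langle N\,|X-J\Delta|^2\rangle}{\langle N\rangle}\lesssim H^7\langle\mathcal E^2\rangle.$$
Apply Lemma 4(b) in each state. In the system on $n+1$ variables this yields
$$\mathbb E\langle|X-J\Delta|^2\rangle\lesssim\kappa^2D_r+o(1).$$

By symmetry, we may evaluate $X=\hat p_\ell-\hat m_\ell^{r+1}$ at a uniform literal $\ell$ instead of the new one. Its average over $\ell$ is $\Delta+o(1)$. Jensen's inequality and (7) then give $\mathbb E\langle|\Delta|^2\rangle\lesssim\kappa^2D_r+o(1)$. Hence $D_{r+1}\lesssim\kappa^2D_r$, which proves the claim.

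**Conclusion.** Thus $D_r\to0$. Since $m^r$ does not depend on $\gamma$, the conditional marginals are asymptotically equal to the unconditional ones. This proves (a) and (b).

For (c), remove the last variable and its clauses from the formula on $n+1$ variables. Restoring them changes $\mathbb E\ln Z$ by $\mathbb E\ln N+o(1)$, by (a) and (b). Adding $\mathrm{Po}((k-1)\alpha+o(1))$ random clauses instead produces the formula on $n$ variables. This changes $\mathbb E\ln Z$ by $(k-1)\alpha\,\mathbb E\ln\psi+o(1)$. The changes in $\ln Z$ are bounded by a constant times the number of added clauses, so they are uniformly integrable. The increments of $\mathbb E\ln Z$ in $n$ therefore converge to $\mathcal B(\rho,\delta)$. ∎

### 5.3 Reducing the dilution

**Proposition 9.** *Condition (9) holds for every $\delta\in(0,\delta_0]$. Moreover, $\mathbb E\langle|\Phi\setminus\Phi'|\rangle\le(2\alpha\delta+o(1))n$.*

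*Proof.* The Mecke formula [11] replaces a sum over the clauses of $\Phi$ by an integral over one added clause. It gives
$$\mathbb E\langle|\Phi\setminus\Phi'|\rangle\le\alpha n\,\mathbb E\big[\delta/\langle\psi\rangle\big].$$
If (9) holds at $\delta$, then $\mathbb E[1/\langle\psi\rangle]\to\mathbb E_\pi[1/\psi]$ by Proposition 8. This limit equals $1+\mathbb E_\pi[\xi/\psi]$. It is below $2$ by (3), Hölder's inequality and $\|\xi\|_q\lesssim1/\alpha$.

Now $\partial_\delta\ln Z_{\rho,\delta}\le\langle|\Phi\setminus\Phi'|\rangle/\delta$. So $n^{-1}\partial_\delta\mathbb E\ln Z_{\rho,\delta}$ is always at most $\alpha/\delta$. Wherever (9) holds, it is at most $2\alpha+o(1)$.

Let $\delta_1$ be the infimum of those $\delta$ for which (9) holds throughout $[\delta,\delta_0]$. Suppose $\delta_1>0$. Lemma 7(a) and dominated convergence give, for $0<\delta\le\delta_1$,
$$\liminf_n n^{-1}\mathbb E\ln Z_{\rho,\delta}\ge\Lambda^*(\rho,\delta_0)-\varepsilon_0-2\alpha\delta_0-\alpha\ln(\delta_1/\delta).$$
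Since $\varepsilon_0\gtrsim\alpha^{-2}$, Lemma 6(a) shows that (9) holds at $\delta_1$ and slightly below it. This is a contradiction. ∎

## 6 From the Markov random field back to the search tree

Two obstacles remain. A Gibbs sample may be invalid for the deleted clauses. It may also contain variables that constrain one another in a circular way, and unit propagation cannot derive these. We show that both effects are small.

### 6.1 Chains of critical clauses

Fix $\rho\in I$ and $\delta\in(0,\delta_0]$. Extend a Gibbs sample $(\Phi',y)$ by choosing *seeds*. Every unconstrained variable is a seed, and each constrained variable is a seed independently with probability $\theta$. Let $x$ be the restriction of $y$ to the seeds. The triple $(\Phi',y,x)$ then has weight
$$\mathbb P(\Phi')\,\theta^{|x|}\rho^{n-|x|}.\tag{10}$$

Draw an arc $i\to j$ if $j\ne i$ occurs in a clause of $\Phi'$ that is critical for $i$. Call the arc *principal* if $j$ carries the first false literal of that clause. Paths have distinct vertices.

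Let $A_R$ be the set of starting points of paths with $R$ arcs in which no arc starts at a seed. Let $A'_R$ be the set of endpoints of paths with $R$ principal arcs.

**Lemma 10.** *For fixed $R$, both $\mathbb E\langle|A_R|\rangle$ and $\mathbb E\langle|A'_R|\rangle$ are at most $((3/4)^R+o(1))n$.*

*Proof.* Suppose a path witnessing $i\in A_{R+1}$ begins with an arc $i\to j$ through a clause $a$. Remove $a$, and make $i$ a seed if it is no longer constrained. The rest of the path survives, so $j\in A_R$. Put
$$e_\ell=\mathbb 1\{\ell\text{ true, not a seed}\}+\frac\rho\theta\,\mathbb 1\{\ell\text{ true, unconstrained}\},$$
and let $G_\ell$ indicate that $\ell$ is false and its variable lies in $A_R$. For independent uniform literals $\ell_1,\dots,\ell_k$, the Mecke formula gives
$$\mathbb E\langle|A_{R+1}|\rangle\le\alpha nk(k-1)\,\mathbb E\frac{\langle G_{\ell_1}e_{\ell_2}f_{\ell_3}\cdots f_{\ell_k}\rangle}{\langle\psi\rangle}.\tag{11}$$

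We may replace the numerator by the product of the separate Gibbs averages. To see this, square the difference and average over $\ell_2,\dots,\ell_k$. The result involves overlaps such as $\frac1{2n}\sum_\ell f_\ell f'_\ell$ and $\frac1{2n}\sum_\ell f_\ell\langle f_\ell\rangle$, where the prime marks an independent sample. By Proposition 8(a), both concentrate at $\frac1{2n}\sum_\ell\langle f_\ell\rangle^2$. The same holds for $e$, so the mean square tends to zero.

We may also replace the denominator by $\psi$ evaluated at the marginal messages $(f_i,g_i)$. By (3) and the observation preceding it, whatever the first message is,
$$\frac1\psi\le1+\beta,\qquad\beta=\frac{\sum_{i\ge2}\prod_{l\ge2,\,l\ne i}f_l}{(1-f_2)(1-f_3)}.$$
Under $\pi$ we have $\|\beta\|_4\lesssim1/\alpha$. Since also $1/\psi\le1/\delta$, Proposition 8(b) lets us pass to $\pi$.

By regularity, the average of $\langle e_\ell\rangle$ over literals is
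$$\frac\rho{2n}\big\langle|y|-n_o+n_o/\theta\big\rangle=(1+o_\alpha(1))\frac\rho2.$$
Its mean square is $\lesssim1$, because $e_\ell\le f_{\bar\ell}/\theta$. The average of $\langle G_\ell\rangle$ is at most $\langle|A_R|\rangle/2n$. By Hölder's inequality, the right side of (11) is thus at most $o(n)$ plus $\mathbb E\langle|A_R|\rangle$ times
$$(1+o_\alpha(1))\,\alpha k(k-1)\frac\rho4\Big(\frac t2\Big)^{k-2}=(1+o_\alpha(1))\frac{\rho\ln2}{1-t}=\ln2+o_\alpha(1)<\frac34.$$

For $A'_{R+1}$, remove the last clause of the path. This clause determines the endpoint, and it is critical for a variable that remains in $A'_R$. It contributes a factor of at most $1/\theta$ to the weight. The same calculation gives the ratio
$$(1+o_\alpha(1))\frac{\alpha k}{2\theta}\Big(\frac t2\Big)^{k-1}=(1+o_\alpha(1))\frac\lambda\theta<\frac34.\qquad∎$$

### 6.2 Repairing a sample

**Lemma 11.** *Fix $\rho\in I$ and $\varepsilon>0$. Whp the following holds for every set $F$ of at most $n^{2/3}$ variables. The consistent $x$ whose closure in $\Phi$ avoids $F$ satisfy*
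$$\sum_x\theta^{|x|}\rho^{n-|x|}\ge e^{n(\mathcal B(\rho)-\varepsilon)}.$$

*Proof.* Choose $\varepsilon'$ small, then $R$ large, and then $\delta$ small. By Propositions 5, 8 and 9, Lemma 10, Markov's inequality and local convergence, the following hold with probability as close to $1$ as we wish:

- $Z_{\rho,\delta}\ge e^{n(\mathcal B(\rho)-\varepsilon/2)}$.
- At least half of the Gibbs mass is on *good* triples, meaning those with $|A_R|,|A'_R|\le\varepsilon'n$ and $|\Phi\setminus\Phi'|\le\sqrt\delta\,n$.
- Every set of at most $2k\sqrt\delta\,n$ variables has an $R$-neighborhood of size at most $\varepsilon'n$.
- At most $\varepsilon'n$ variables have a cycle in their $R$-neighborhood.

By (10), we can fix one $\Phi'$ for which the good pairs $(y,x)$ satisfy $\sum\theta^{|x|}\rho^{n-|x|}\ge Z_{\rho,\delta}/2$. Consider such a pair.

Start from $F$ together with the variables of the deleted clauses, and let $F'$ be the set reachable from these along principal arcs. Each element of $F'$ is within distance $R$ of the starting set or belongs to $A'_R$. Thus $|F'|\le2\varepsilon'n$. Obtain $y^\circ$ and $x^\circ$ from $y$ and $x$ by setting all of $F'$ to $*$.

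The assignment $y^\circ$ is valid for $\Phi$. A deleted clause contains only stars. A clause of $\Phi'$ with $k-1$ false literals under $y^\circ$ is critical under $y$, say for $i$. If $i$ were in $F'$, one of those false literals would also have been starred. So the clause is still critical. Hence $x^\circ$ is consistent, and its closure avoids $F$.

It remains to bound the multiplicity of the map $(y,x)\mapsto x^\circ$. Call a variable *underived* if it is assigned in $y$ but not in the $\Phi'$-closure of $x$. Such a variable is not a seed, and it has an arc to another underived variable. Following $R$ arcs shows that it lies in $A_R$ or has a cycle in its $R$-neighborhood. So at most $2\varepsilon'n$ variables are underived.

The pair $(y,x)$ is determined by $x^\circ$, by $x$ on $F'$, and by $y$ on the underived variables. The last two are partial assignments of size at most $2\varepsilon'n$. For small $\varepsilon'$, the multiplicity and the ratio between the weights of $x$ and $x^\circ$ are therefore each at most $e^{\varepsilon n/5}$. ∎

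### 6.3 Proof of Theorem 2

Jensen's inequality, Lemma 6 and Propositions 8 and 9 give
$$\Lambda^*(\rho,\delta)-2\varepsilon_0\le\mathcal B(\rho,\delta)\le\Lambda^*(\rho,\delta).$$
Letting $\delta\to0$ and using Lemma 6(b) proves (5).

**Upper bound.** By Lemma 1, $M(\emptyset)\le(n+1)\int_0^1Z_\rho\,d\rho$. By Lemma 6(b) and (5), the integral over $\rho\notin I$ has expectation at most $e^{n\omega+o(n)}$.

On $I$, the function $n^{-1}\ln Z_\rho$ is Lipschitz uniformly in $n$, so a finite grid of values of $\rho$ suffices. At each of them we use $Z_\rho\le(1-\delta)^{-|\Phi|}Z_{\rho,\delta}$ with $\delta$ small, Proposition 8(c) and concentration.

It follows that $M(\emptyset)\le e^{n(\omega+\varepsilon)}$, except with exponentially small probability. The same holds for $\Phi_{\rm fix}$, which is $\Phi$ conditioned on an event of probability $\Theta(n^{-1/2})$. Markov's inequality then gives $S\le nM(\emptyset)$ whp.

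**Lower bound.** Let $\rho$ maximize $\mathcal B$ on $I$. Couple $\Phi$ and $\Phi_{\rm fix}$ so that whp they differ in at most $n^{0.6}$ clauses. Whp all degrees are at most $\ln n$.

Run the algorithm on $\Phi_{\rm fix}$ to depth $h=\lceil\ln^2n\rceil$. Along any fixed sequence of values, with probability $1-o(1)$ no two of the $h$ chosen variables share a clause. Since $k\ge3$, no propagation then occurs. So whp the tree has at least $2^{h-1}$ nodes $z$ at depth $h$ with $|z|=h$.

For such a node, let $F$ consist of the variables of $z$, their neighbors in $\Phi_{\rm fix}$, and the variables of the clauses in $\Phi_{\rm fix}\setminus\Phi$. If $y$ is valid for $\Phi$ and avoids $F$, then $y\cup z$ is valid for $\Phi_{\rm fix}$. Lemmas 11 and 1(a) therefore give $M(z)\ge e^{n(\omega-\varepsilon)}$.

By Lemma 1(b) and the Paley–Zygmund inequality, $S(z)\ge M(z)/2$ with probability at least $1/(16(n+1)^2)$. The subtrees are conditionally independent, and $2^h/n^2\to\infty$. Hence $S\ge\frac12e^{n(\omega-\varepsilon)}$ whp.

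Convergence in mean follows because $1\le S\le2^{n+1}$. ∎

## 7 Conclusion

The MRFs of [12] were designed to explain an incomplete algorithm on satisfiable formulas. They also determine the cost of a complete algorithm on unsatisfiable ones.

Three questions remain. The first is whether the same Bethe formula, at a suitable fixed point, holds down to the satisfiability threshold for $k=3$. The second concerns a fixed variable order, which corresponds to giving each variable its own parameter $\rho_i\in\{0,1\}$. The third is the exponent of the time to the first solution in the satisfiable phase, which calls for the same analysis with mixed clause lengths.

## Appendix A. Proofs for the fixed point

### A.1 Proof of Lemma 3

(a) We have $|V'|+|\Psi(V')|\lesssim H$. Also
$$NX=\Upsilon(V)-\Upsilon(V')-\Psi(V')\big(N(V)-N(V')\big).$$
Since $\Upsilon$ and $N$ are affine in each half of $V$, this gives $N|X|\lesssim H^2\mathcal R$. If $P\ge\frac34P'$, then $1/N\lesssim H$, and (a) follows. Otherwise $|P-P'|\le2t|V-V'|$ gives
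$$\mathcal R\ge\frac1{8tH}.\tag{12}$$
Then $|X|\lesssim1/t\lesssim H\mathcal R$, and (a) follows again.

(b) The definitions give $\mathcal R\lesssim\mathcal E+|\Delta|$ and $|\Delta|^2\le\mathcal E$. Hence
$$\min(\mathcal R,\mathcal R^2)\lesssim\mathcal E.\tag{13}$$
Suppose first that $\mathcal R+|V'-V^*|\le k^{-C}$, with $C$ large. Then $N\le2$, and Taylor's theorem gives
$$|X-J\Delta|\lesssim|E_+|+|E_-|+\mathcal R\big(\mathcal R+|V'-V^*|\big)\lesssim\mathcal E.$$
Otherwise $\mathcal R\gtrsim1$ or $|V'-V^*|\gtrsim1$. In either case $\mathcal R+|\Delta|\lesssim\mathcal E$. Now use (a) and the bound $N\lesssim H(1+\mathcal R)$.

(c) Combine (12) and (13). ∎

### A.2 Proof of Lemma 4

Primes refer to the $m$ inputs. Let $(x,x',s)$ stand for either $(\eta,\eta',t)$ or $(\xi,\xi',1)$. Put $\Pi=\prod_a(1-x_a)$ and $\Pi'=\prod_a(1-x'_a)$, over the clauses of one sign.

We have $0\le x'\le1$ and $(1-\eta')^2\ge(1-f'_1)(1-f'_2)$. Independence of the inputs therefore gives
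$$\|x'\|_q\lesssim s/\alpha,\qquad\|1/(1-\eta')\|_{2q}\le4k.\tag{14}$$

(a) Rosenthal's inequalities for Poisson sums give
$$\Big\|\sum_ax'_a-d\,\mathbb Ex'\Big\|_q\le C\big[(d\,\mathbb Ex'^2)^{1/2}+(d\,\mathbb Ex'^q)^{1/q}\big],$$
$$\Big\|\sum_ax_a'^2\Big\|_q\le C\big[d\,\mathbb Ex'^2+(d\,\mathbb Ex'^{2q})^{1/q}\big].$$
Both are $\lesssim s\alpha^{-1/2}$, since $x'^{2q}\le x'^q$. The first claim follows from $|\Pi'-e^{-\sum x'_a}|\le\sum x_a'^2$. For the second, (14) and Cauchy–Schwarz give
$$\ln\mathbb E(P')^{-q}=2d\,\mathbb E\big[(1-\eta')^{-q}-1\big]\le2qd\,\mathbb E\eta'+Cd\,\mathbb E\big[\eta'^2(1-\eta')^{-q}\big]=o_\alpha(1).$$

(b) Put $h=(1+\eta'/t)/(1-\eta')$, and let $H_\pm=\prod h_a$ over the clauses of each sign. Then $H\le H_+H_-$. By (14), $\|h-1\|_{q/2}\lesssim1/\alpha$. So for $j\le14$,
$$\|h^j-1\|_2\lesssim1/\alpha,\qquad d\,\mathbb E(h^j-1)=j(1+1/t)\,d\,\mathbb E\eta'+o_\alpha(1)\le C.$$
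In particular, $\mathbb EH_\pm^{14}\le C$.

Weighting by $H_+^7$ turns the clauses of sign $+$ into a Poisson process with intensity $\nu(\cdot)=d\,\mathbb E[h^7\,\cdot\,]$. The normalizing factor is at most $C$. Write $\tilde{\mathbb E}$ for expectation under this process.

*One clause.* We claim that
$$\nu\big((x-x')^2\big)\lesssim s^2\alpha^{-3/5}D.\tag{15}$$
Telescope $x-x'$ into at most $k^2$ terms. Each term has a coefficient $\lesssim s/\alpha$. It has a coordinate of $\hat p-\hat m$ at one input $i$, and a coordinate of $\hat p$ or $\hat m$ at every other input. At most one of these is a second coordinate.

Choose an input $l\ne i$. Then $h\le h_l:=(1+f'_l/t)/(1-f'_l)$, and $\|h_l\|_{500}\lesssim1$. At this input, split according to whether $h_l^7\le\alpha^{1/10}$. Since $|\hat p|\lesssim1/t\lesssim\alpha$,
$$\mathbb E\big[h_l^7|\hat p|^2\big]\lesssim\alpha^{1/10}\,\mathbb E|\hat p|^2+\alpha^2\alpha^{-3}\,\mathbb Eh_l^{217}\lesssim\alpha^{1/5}.$$
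The same bound holds with $\hat m$. By (8), the inputs other than $i$ and $l$ contribute $\lesssim\alpha^{1/5}$ in total. The input $i$ contributes at most $D$. Multiplying by $d\,s^2/\alpha^2$ proves (15).

Hölder's inequality gives $\nu(x'^2)\lesssim s^2/\alpha$. Since $D\lesssim\alpha^{1/10}$, it follows that $\nu(x^2)\le1$.

*The mean.* By Cauchy–Schwarz,
$$|\nu(x-x')-d\,\mathbb E(x-x')|\lesssim s\alpha^{-1/2}\sqrt D,\qquad|\nu(x')-d\,\mathbb Ex'|\lesssim s/\alpha.$$
Now $\tilde{\mathbb E}(\Pi-\Pi')=e^{-\nu(x)}-e^{-\nu(x')}$. Both $\mathbb E\hat p$ and $\mathbb E\hat m$ lie within $k^C\kappa$ of $\mathbf 1$, and $|\Delta|\le\sqrt D$. Linearizing at $\mathbf 1$ therefore gives $|\tilde{\mathbb E}E_+|\lesssim\kappa\sqrt D$.

*The variance.* Adding a clause changes $\Pi-\Pi'$ by $x'\Pi'-x\Pi$. The Poisson Poincaré inequality [11] bounds the variance by the $\nu$-integral of the mean square of this change. Thus
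$$\widetilde{\mathrm{Var}}(\Pi-\Pi')\le2\nu\big((x-x')^2\big)\,\tilde{\mathbb E}\Pi^2+2\nu(x'^2)\,\tilde{\mathbb E}(\Pi-\Pi')^2.$$
Here $\tilde{\mathbb E}\Pi^2=e^{-2\nu(x)+\nu(x^2)}\le C$ and $|\tilde{\mathbb E}(\Pi-\Pi')|\lesssim s\sqrt D$. Rearranging shows that the variance is $\lesssim s^2\alpha^{-3/5}D$.

Together, these bounds give $\mathbb E[H_\pm^7|E_\pm|^2]\lesssim\kappa^2D$. The two signs are independent, so the term $|E_+||E_-|$ of $\mathcal E$ contributes $\lesssim(\kappa^2D)^2\lesssim\kappa^2D$. The last term of $\mathcal E$ contributes $\lesssim\kappa^2|\Delta|^2$, because $|\Delta|+\|V'-V^*\|_4\lesssim\kappa$. ∎

## Appendix B. Proofs for random formulas

### B.1 Proof of Lemma 6

Fix $y$ with $|y|=\tau n$. In $\Phi'$, the number of invalidating clauses is Poisson with mean $n\lambda_\tau(2(1-\tau)+\tau/k)+O(1)$. Each assigned variable independently has a Poisson number of critical clauses, with mean at most $\lambda_\tau$ and within $O(1/n)$ of it. Thus
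$$\mathbb EW(y)\le e^{-n\lambda_\tau(1-\tau+\tau/k)+O(1)}\,(\rho e^{-\lambda_\tau})^{(1-\tau)n}(1-\rho e^{-\lambda_\tau})^{\tau n},$$
with equality in the stated range. Multiplying by $2^{\tau n}\binom n{\tau n}$ gives the exponent $\Lambda$.

We next show that
$$\Omega(t)-\Omega(\tau)\gtrsim t\min\{1,(\tau/t-1)^2\}.\tag{16}$$
We have $\Omega'(\tau)=(1-h(\tau)/h(t))\ln2$, where $h(\tau)=\tau^{k-2}(1-\tau)$ is unimodal. On the interval $|\tau/t-1|\le1/2k$ we have $(\ln h)'\ge0.49/\tau$, which proves (16) there. Outside this interval, $\Omega$ is largest at one of the interval's endpoints or at $1$.

If $\alpha\ge2^k\ln2$, then $\Omega(1)\le0$, while $\Omega(t)\ge0.34t$. Otherwise $k$ is large and $t^{k-2}\ge k^{-2}$. Then $\Omega(t)=\ln2-o_\alpha(1)$, while $\Omega(1)\le\ln2-\frac12$. This proves (16).

For (a), note that $\Lambda(\tau)\le\Omega(\tau)+\alpha\delta$. The inequality $\mathrm{KL}(u\|v)\le(u-v)^2/(v(1-v))$ gives $\Lambda(t)\ge\Omega(t)-k^Ct\alpha^{-2/5}$. Now (16) gives the first claim. The second follows because $|\partial_\delta\Lambda|\lesssim1$ when $|\tau/t-1|\le\kappa$.

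For (b), we have $\Lambda=\Omega-\mathrm{KL}$ at $\delta=0$, and the KL term vanishes at $(t,\rho_*)$. Let $\rho\notin I$. If $|\tau-t|\ge k^{-C}t\alpha^{-1/5}$, use (16). Otherwise, for large $C$, the number $v=1-\rho e^{-\lambda_\tau}$ satisfies $|v-\tau|\ge t\alpha^{-1/5}/4$. Then use $\mathrm{KL}(\tau\|v)\ge(\tau-v)^2/(2\max(\tau,v))$. ∎

### B.2 Proof of Lemma 7

By Lemma 6(a), and since $\varepsilon_0\le t\alpha^{-0.47}$, it suffices to consider assignments with $|\tau/t-1|\le\kappa$.

**One assignment.** Call $y$ *tame* for $\Phi'$ if every set $\mathcal S$ of at least $c_0tn$ assigned variables contains at most $0.999|\mathcal S|$ critical clauses. The absolute constant $c_0$ is chosen below.

Fix $y$ and weight the law of $\Phi'$ by $W(y)$. The critical clauses of different variables remain independent. Let $v=|\mathcal S|/\tau n$. For $i\in\mathcal S$, let $e_i$ count the clauses critical for $i$ that lie inside $\mathcal S$. With $z=1000/v^2$,
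$$\mathbb Ez^{e_i}\le1+\frac{e^{\lambda_\tau v^2z}-1}{1-\rho e^{-\lambda_\tau}}+o(1)\le361.$$
There are at most $(e/v)^{|\mathcal S|}$ sets of this size, and $(e/v)\cdot361\cdot z^{-0.999}<0.99$. So $y$ fails to be tame with probability at most $n\cdot0.99^{c_0tn}$.

Under the same weighting, $n_o$ is binomial with mean $(1+O(k^C\kappa))\theta e^{-\lambda}n$. It deviates from its mean by $\kappa tn$ with probability at most $e^{-c\kappa^2tn}$. Configurations with either defect therefore contribute at most $e^{n(\Lambda^*-5\varepsilon_0)}$ to $\mathbb EZ_{\rho,\delta}$.

**Two assignments.** Let $y,y'$ have sizes $\tau n,\tau'n$, each with its own dilution of $\Phi$. Suppose that $sn$ variables are assigned in both, and that $bn$ of these receive equal values. Put $u=b/t$ and $b_0=\tau\tau'/2$.

Let $\mathcal C$ be the set of possible clauses with at least $k-1$ false literals under both assignments, and let $\iota n$ be its intensity. Let $\iota_2n$ be the intensity of the clauses that are critical under both. A clause in $\mathcal C$ has at least $k-2$ literals that are false under both. Hence
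$$\iota\lesssim u^{k-2}(b+t^2),\qquad\iota_2\lesssim u^{k-2}s^2.$$
Considering $y$ alone gives $\iota\le3\lambda$ and $\iota_2\le2\lambda t$.

With $\mathcal C$ removed, the two weights are independent. Removing $\mathcal C$ increases each expectation by a factor of at most $e^{\iota n}$. Clauses of $\mathcal C$ that are present in just one dilution contribute an expected factor of at most $e^{2\delta\iota n/\theta}\le e^{\iota n}$.

A clause of $\mathcal C$ that is present in both dilutions must be critical under both assignments, or the product of weights vanishes. If there are $Y$ such critical clauses, they contribute at most $\theta^{-2\min(Y,\sigma n)}$ with $\sigma=s$. For tame pairs with $s\ge c_0t$, we may take $\sigma=0.999s$. For every $z\ge1$, this factor is at most $z^{\sigma n}\max(1,\theta^{-2}/z)^Y$. Therefore
$$\mathbb E[W(y)W(y');\text{ both tame}]\le e^{nG}\,\mathbb EW(y)\,\mathbb EW(y'),\qquad G=3\iota+\sigma\ln z+\frac{\iota_2}{\theta^2z}.$$

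Among pairs of the given sizes, the fraction with parameters $(b,s)$ is at most $e^{-n\mathcal I+o(n)}$, where
$$\mathcal I=\phi(b,b_0)+\phi(s-b,b_0)\ge\phi(s,2b_0),\qquad\phi(x,x_0)=x\ln(x/x_0)-x+x_0.$$
Call the pair *central* if $s\le t^2\alpha^{0.01}$ and $b\le(t^2/2)\alpha^{0.01/k}$. For central pairs, $z=1$ gives
$$G\le t^2\alpha^{-0.96}.\tag{17}$$
For all other pairs we have $s\ge t^2/2$, and we claim that a suitable $z$ gives
$$G-\mathcal I\le-cs.\tag{18}$$

First take $z=\max(1,s/(2e^3b_0))$. If $z>1$, then $\mathcal I-s\ln z\ge2s$. If $z=1$, then $s\le21t^2$, so non-centrality forces $b\ge1.003b_0$. Here we used $\alpha^{0.01/k}\ge2^{1/150}$. In both cases $\mathcal I-s\ln z\ge c_1s$ for an absolute constant $c_1>0$. Thus
$$G-\mathcal I\le-(c_1-k^Cu^{k-2})s.$$
This proves (18) unless $k^Cu^{k-2}>c_1/2$. That inequality forces $u\ge c_0$ for an absolute constant $c_0>0$, which we now fix. In the remaining case, then, $s\ge c_0t$.

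In this case, tameness and $z=1/t$ give $G\le0.999s\ln(1/t)+Cs$, while $\mathcal I\ge s\ln(1/t)-Cs$. This proves (18) when $t$ is below an absolute constant $t_0$. If $t\ge t_0$, then $z=1$ gives $G\le9\lambda+2\lambda t/\theta^2=o_\alpha(1)$, while $\mathcal I\ge c_1s\ge c_1c_0t_0$. So (18) holds in all cases.

**Proof of (b).** By (9) and concentration, whp $Z_{\rho,\delta}\ge e^{n(\Lambda^*-2\varepsilon_0)-o(n)}$. Apply Markov's inequality to the estimates above. Whp, outside exponentially small Gibbs mass, both samples are tame and have the required sizes and numbers of unconstrained variables. Moreover, the pair is central or has $s\le C\varepsilon_0$.

A central pair satisfies the required bound on $b$. If $s\le C\varepsilon_0$, then $2b/t^2\le Ct^{-1/2}\alpha^{-0.47}$. Since $t\gtrsim\alpha^{-1/(k-2)}$, this is at most $1$ for $k\ge4$ and $\lesssim\alpha^{0.03}$ for $k=3$. The required bound holds again.

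**Proof of (a).** Let $\delta=\delta_0$. Let $Z^\circ$ be the part of $Z_{\rho,\delta}$ with $|y|=\lfloor\tau n\rfloor$, where $\tau$ maximizes $\Lambda$. Apply the Paley–Zygmund inequality to its tame part. By (17) and (18),
$$\mathbb P\big(\ln Z^\circ\ge n\Lambda^*-o(n)\big)\ge\exp\big(-t^2\alpha^{-0.96}n-o(n)\big).\tag{19}$$

We use the following inequality of Bachmann and Peccati [4, Corollary 3.3(ii)]. Let $F$ be a function of a Poisson process $\Phi$ with intensity $\mu$, and suppose that almost surely
$$\int\big(F(\Phi)-F(\Phi+a)\big)_+^2\,d\mu(a)+\sum_{a\in\Phi}\big(F(\Phi)-F(\Phi-a)\big)_+^2\le v.$$
Then $\mathbb P(F\ge\mathbb EF+r)\le e^{-r^2/2v}$ for all $r\ge0$.

Take $F=\ln Z^\circ$, with the corresponding Gibbs measure. Let $q_a$ be the probability that a new clause $a$ invalidates the sample. Adding $a$ multiplies $Z^\circ$ by at least $1-q_a+\delta q_a\ge\delta^{q_a}$. Also $\int q_a\,d\mu\le3\lambda n$.

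For $a\in\Phi$, let $p_a$ be the probability that $a$ is the only critical clause in $\Phi'$ of some variable. Removing $a$ multiplies $Z^\circ$ by at least $1-p_a+\theta p_a\ge\theta^{p_a}$. Also $\sum_ap_a\le\tau n$.

So we may take $v=Ctn\ln^2\alpha$. Comparing with (19) gives
$$n^{-1}\mathbb E\ln Z^\circ\ge\Lambda^*-Ct^{3/2}\alpha^{-0.48}\ln\alpha-o(1)\ge\Lambda^*-\varepsilon_0.\qquad∎$$

## References

[1] D. Achlioptas, P. Beame and M. Molloy. A sharp threshold in proof complexity. In *Proc. STOC*, 2001.

[2] D. Achlioptas and Y. Peres. The threshold for random $k$-SAT is $2^k\log2-O(k)$. *J. Amer. Math. Soc.* 17, 2004.

[3] M. Aizenman, R. Sims and S. Starr. Extended variational principle for the Sherrington–Kirkpatrick spin-glass model. *Phys. Rev. B* 68, 2003.

[4] S. Bachmann and G. Peccati. Concentration bounds for geometric Poisson functionals: logarithmic Sobolev inequalities revisited. *Electron. J. Probab.* 21, 2016. arXiv:1504.03138.

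[5] P. Beame, R. Karp, T. Pitassi and M. Saks. The efficiency of resolution and Davis–Putnam procedures. *SIAM J. Comput.* 31, 2002.

[6] M.-T. Chao and J. Franco. Probabilistic analysis of two heuristics for the 3-satisfiability problem. *SIAM J. Comput.* 15, 1986.

[7] V. Chvátal and E. Szemerédi. Many hard examples for resolution. *J. ACM* 35, 1988.

[8] S. Cocco and R. Monasson. Heuristic average-case analysis of the backtrack resolution of random 3-satisfiability instances. *Theoret. Comput. Sci.* 320, 2004.

[9] A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborová. Information-theoretic thresholds from the cavity method. *Adv. Math.* 333, 2018.

[10] A. Coja-Oghlan, N. Müller and J. B. Ravelomanana. Belief propagation on the random $k$-SAT model. arXiv:2011.02303.

[11] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[12] E. Maneva, E. Mossel and M. J. Wainwright. A new look at survey propagation and its generalizations. *J. ACM* 54, 2007. arXiv:cs/0409012.

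[13] H.-M. Méjean, H. Morel and G. Reynaud. A variational method for analysing unit clause search. *SIAM J. Comput.* 24, 1995.

[14] D. Mitchell, B. Selman and H. Levesque. Hard and easy distributions of SAT problems. In *Proc. AAAI*, 1992.

[15] R. Monasson. A generating function method for the average-case analysis of DPLL. arXiv:cs/0506069, 2005.

[16] A. Montanari. Estimating random variables from random sparse observations. *European Trans. Telecommun.* 19, 2008.

[17] M. Talagrand. Rigorous low-temperature results for the mean field $p$-spins interaction model. *Probab. Theory Related Fields* 117, 2000.
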